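\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent{\em Proof:} }
\newcommand{\bbox}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf\Large Exact minimax risk for calibration in a diffusion model with depth-dependent diffusivity, with application to transdermal alcohol monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transdermal alcohol sensor is calibrated by fitting a diffusion model to $m$ noisy skin readings taken while the blood alcohol curve is known. For a discretized model with constant diffusivity, Allayioti et al.\ (2020) showed that least squares achieves the rate $m^{-1/2}$. We determine how much of this accuracy survives when the diffusivity is an unknown function of depth, with given bounds on its size, its reciprocal and its total variation. We assume equally spaced readings, independent $\mathcal N(0,\sigma^2)$ errors, and a bounded blood alcohol curve that is smooth near time zero and vanishes there to at most finite order. The minimax mean squared error for the skin alcohol curve is then asymptotic to $\sigma^2\log m/(\sqrt2\,\pi m)$. The minimax rate for the effective diffusivity falls to $(\log m)^{-2}$, while that for the gain remains $m^{-1/2}$. The lower bounds hold in arbitrarily small neighborhoods, in variation norm, of any homogeneous skin.
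\end{abstract}

\noindent{\small Key words and phrases: minimax lower bound, exact constant, diffusion model, layered skin, calibration, blood alcohol}

\section{Introduction and background}

The aim of this work is to find how accurately a transdermal alcohol sensor can be calibrated when the skin beneath it need not be homogeneous. Such a sensor records the transdermal alcohol concentration (TAC), a smoothed and delayed image of the blood or breath alcohol concentration (BrAC). The smoothing differs between wearers, and is learned from a laboratory drinking episode in which both curves are observed.

A widely used model treats the skin as a homogeneous slab described by a diffusivity $q_1$ and a gain $q_2$. Allayioti et al.\ (2020) gave this model a statistical theory. Working with a fixed spatial discretization, and assuming a nonsingular information matrix, they proved that a least squares estimate of $\bm q=(q_1,q_2)$ from $m$ readings is asymptotically normal at rate $m^{-1/2}$ (their Theorem 3.1). They then obtained confidence bands for a BrAC curve expanded in a fixed basis (their Theorem 4.2). Real skin has layers, however, and physiological models give these layers different transport properties (Anderson and Hlastala, 2006). One would like to know how far the conclusions extend once the diffusivity may vary with depth.

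Earlier work on variable coefficients in the one dimensional heat equation mostly concerns exact data. Kravaris and Seinfeld (1986) and Hoang and Ramm (2009) studied identifiability, and Ikehata (2006) extracted travel times from boundary measurements. For Calder\'on's problem, Mandache (2001) derived logarithmic instability from bounds on the entropy of the set of possible data; see also Koch, R\"uland and Salo (2021) and Sarieddine and Jimenez (2026). Abraham and Nickl (2019) found the corresponding statistical rate up to the exponent of the logarithm. Magra, van der Vaart and van Zanten (2023) considered a constant diffusivity with an unknown initial state. Exact risks of order $\log m/m$ are known for convex classes of analytic functions (Golubev, Levit and Tsybakov, 1996), but the TAC curves here form the range of a nonlinear map, to which those results do not apply.

In this paper we give matching upper and lower bounds for skins whose diffusivity is bounded above, bounded below, and of bounded variation. For equally spaced readings with $\mathcal N(0,\sigma^2)$ errors, and a calibration BrAC curve satisfying Assumption \ref{ass:mu}, the minimax mean squared errors are as follows.
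\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
TAC curve & $(1+o(1))\,\sigma^2\log m/(\sqrt2\,\pi m)$\\ \hline
effective diffusivity $q_1$, defined in \eqref{eq:q1} & of exact order $(\log m)^{-4}$\\ \hline
gain $q_2$ & of exact order $m^{-1}$\\ \hline
\end{tabular}
\end{center}
The three answers are the same over the whole class as over any neighborhood, in variation norm, of a homogeneous skin. So in the first two rows the parametric rate is lost, for every estimator, as soon as any inhomogeneity is admitted. To our knowledge, neither the constant in the first row nor the exponent in the second has been obtained before. The results are asymptotic, and our estimators are designed to show that the lower bounds are sharp, with no claim to computational efficiency.

The paper is arranged as follows. Sections \ref{sec:model} and \ref{sec:data} describe the model and the data. Section \ref{sec:transfer} develops the deterministic theory, including a construction of skins with prescribed transfer functions. Section \ref{sec:cal} applies this theory to prove Theorem \ref{thm:main}, our main result, on the TAC curve, and Section \ref{sec:q} treats $\bm q$. Section \ref{sec:brac} shows that the parametric rate does survive for a BrAC curve lying in a known finite dimensional space, over an episode no longer than the calibration.

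\subsection{Diffusion model}\label{sec:model}

A {\em skin} is a pair $\theta=(a,q_2)$, where $a(\zeta)$ is the diffusivity at depth $\zeta\in[0,1]$. Given a BrAC curve $\mu$, the ethanol concentration $x(t,\zeta)$ is the weak solution of
\begin{equation}\label{eq:pde}
\partial_tx=\partial_\zeta(a\,\partial_\zeta x),\quad a\,\partial_\zeta x|_{\zeta=1}=q_2\mu(t),\quad a\,\partial_\zeta x|_{\zeta=0}=x|_{\zeta=0},\quad x|_{t=0}=0,
\end{equation}
and the TAC curve is $f_\theta(t)=x(t,0)$. The skin is {\em homogeneous} if $a$ is constant, which gives the equation of Allayioti et al.\ (2020). We work with \eqref{eq:pde} itself, without discretizing.

For $z\in\mathbb C$ let $u,v$ solve
\begin{equation}\label{eq:ode}
u'=v/a,\qquad v'=z^2u,\qquad u(0)=v(0)=1
\end{equation}
on $[0,1]$, and put
\[
D_\theta(z)=v(1)/q_2,\qquad H_\theta(z)=1/D_\theta(z).
\]
The function $D_\theta$ is even, entire and real on $\mathbb R$, and $H_\theta(0)=q_2$. Writing $\mathcal L$ for the Laplace transform, \eqref{eq:pde} gives $\mathcal Lf_\theta(s)=H_\theta(\sqrt s)\mathcal L\mu(s)$, so $H_\theta$ is the transfer function of the skin. We define the {\em travel time} and the {\em effective diffusivity} by
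\begin{equation}\label{eq:q1}
\ell_\theta=\int_0^1a(\zeta)^{-1/2}d\zeta\quad\mbox{and}\quad q_1(\theta)=\ell_\theta^{-2},
\end{equation}
and set $\bm q(\theta)=(q_1(\theta),q_2)$. This average of $a$ is determined by $H_\theta$, as Lemma \ref{lem:growth} will show. For a homogeneous skin it is the usual diffusivity, and
\begin{equation}\label{eq:hom}
q_2D_\theta(z)=\cosh(\ell_\theta z)+q_1\ell_\theta z\sinh(\ell_\theta z).
\end{equation}

Fix $K>1$ and let
\[
\Theta=\{(a,q_2):\ 1/K\le a\le K,\ \ a\mbox{ has total variation at most }K,\ \ 1/K\le q_2\le K\}.
\]
This class allows both continuous gradients and any number of distinct layers. For the lower bounds we also fix $r>0$ and a homogeneous skin $\theta_0$ with parameter $\bm q_0=(q_{1,0},q_{2,0})\in(1/K,K)^2$ and travel time $\ell_0$, and let
\[
\Theta_0=\{(a,q_2)\in\Theta:\ a\mbox{ absolutely continuous},\ \|a-q_{1,0}\|_\infty+\|a'\|_1+|q_2-q_{2,0}|\le r\}.
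\]

\subsection{Calibration data}\label{sec:data}

During an episode of fixed length $T$ we observe
\begin{equation}\label{eq:data}
y_j=f_\theta(t_j)+\epsilon_j,\qquad t_j=jT/m,\quad j=1,\ldots,m.
\end{equation}
The errors are i.i.d.\ with mean zero, variance $\sigma^2>0$, and $\E|\epsilon_j|^{2+\delta_0}<\infty$ for some $\delta_0>0$. For the lower bounds they are normal. Errors in curves are measured in the norm $\|\cdot\|$ of the inner product $\langle f,g\rangle=T^{-1}\int_0^Tfg$. The following condition is in force throughout.

\begin{assumption}\label{ass:mu}
The calibration BrAC curve $\mu$ is known, measurable and bounded on $[0,T]$. For some $T_0\in(0,T]$ and some integer $\kappa\ge0$ we have $\mu\in C^{\kappa+1}[0,T_0]$, $\mu^{(j)}(0)=0$ for $j<\kappa$, and $\mu^{(\kappa)}(0)\ne0$.
\end{assumption}

For instance, any spline that is not identically zero on its first knot interval qualifies. We extend $\mu$ by zero outside $[0,T]$. Integration by parts on $[0,T_0]$ then gives
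\begin{equation}\label{eq:Lmu}
s^{\kappa+1}\mathcal L\mu(s)=\mu^{(\kappa)}(0)+O(1/\re s)+O(|s|^{\kappa+1}e^{-T_0\re s})\quad\mbox{for }\re s\ge1.
\end{equation}

\section{Transfer functions: Stability, expansion, and realization}\label{sec:transfer}

\subsection{Set up and summary of results}

This section establishes three facts. Differences of nearby transfer functions are almost linear in the differences of their reciprocals (Lemma \ref{lem:lin}). The linear term has an expansion whose $n^{th}$ member is of size about $e^{-\pi n/\sqrt2}$ (Section \ref{sec:exp}). Finally, all small perturbations of $D_{\theta_0}$ of a certain form are produced by actual skins (Lemma \ref{lem:real}).

The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $K,T,\mu,\bm q_0,r$, the error distribution, and any displayed subscripts. Consider the closed sectors
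\[
\Sigma=\{z:|\arg z|\le\pi/4\}\quad\mbox{and}\quad\Sigma'=\{z:|\arg z|\le3\pi/8\},
\]
both containing $0$. An even function of $z$ will sometimes be viewed as a function of $s=z^2$, and $\Sigma$ then corresponds to the half plane $\re s\ge0$.

Call an even meromorphic function $G$ {\em admissible} if it is real on $\mathbb R$ and $|G(z)|\le Ae^{-c|z|}$ on $\Sigma$ for some $A,c>0$. For such $G$ let
\[
\check G(t)=\frac1{2\pi}\int_{\mathbb R}G(\sqrt{i\omega})e^{i\omega t}d\omega\quad\mbox{and}\quad f[G]=\check G*\mu.
\]
By the Paley--Wiener theorem, the real function $\check G$ vanishes for $t\le0$ and has Laplace transform $G(\sqrt s)$. Differentiation under the integral gives
\begin{equation}\label{eq:adm}
\|\check G^{(j)}\|_\infty+\|f[G]^{(j)}\|_\infty\le C_{j,c}A\quad\mbox{for all }j\ge0.
\end{equation}

\subsection{Growth and stability}

\begin{lemma}\label{lem:growth}
For all $\theta\in\Theta$,
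\[
|D_\theta(z)|\le C(1+|z|)e^{\ell_\theta|\re z|}\mbox{ on }\mathbb C\quad\mbox{and}\quad|D_\theta(z)|\ge c(1+|z|)e^{\ell_\theta\re z}\mbox{ on }\Sigma'.
\]
In particular the $H_\theta$ are admissible with common constants, and $f_\theta=f[H_\theta]$.
\end{lemma}

\pf Extending $a$ by its end values and mollifying preserves $\Theta$, and both $v(1)$ and $\ell_\theta$ converge under this approximation. So we may assume $a$ is smooth, with $\int|a'/a|\le K^2$. For $|z|\le1$ the upper bound follows from Gronwall's inequality. For $|z|\ge1$ put $\tilde v=v/(z\sqrt a)$, so that
\begin{equation}\label{eq:scaled}
u'=\frac z{\sqrt a}\tilde v,\qquad\tilde v'=\frac z{\sqrt a}u-\frac{a'}{2a}\tilde v.
\end{equation}
Then $(|u|^2+|\tilde v|^2)'\le(2|\re z|/\sqrt a+|a'/a|)(|u|^2+|\tilde v|^2)$, and the upper bound follows by integration.

For real $z\ge0$, both $u$ and $v$ are nondecreasing and at least one. This gives the lower bound for $0\le z\le1$. For $z\ge1$, \eqref{eq:scaled} yields $(u+\tilde v)'\ge(z/\sqrt a-|a'/a|)(u+\tilde v)$, so $u(1)+\tilde v(1)\ge ce^{\ell_\theta z}$. Moreover
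\[
v(1)\ge z^2\int_{1-1/z}^1u\ge zu(1-1/z)\ge zu(1)-Kv(1).
\]
Hence $v(1)\ge cz(u(1)+\tilde v(1))$, and the lower bound holds on $[0,\infty)$.

The identity $v(1)\overline{u(1)}=1+\int_0^1(z^2|u|^2+|v|^2/a)$ shows that $D_\theta(z)=0$ only if $z^2<0$. Therefore, for $C$ large,
\[
h(z)=\log\big(C|1+z|e^{\ell_\theta\re z}/|D_\theta(z)|\big)
\]
is positive and harmonic in $\re z>0$, and it is uniformly bounded on $(0,\infty)$. Harnack's inequality gives $h(z)\le Ch(|z|)$ on $\Sigma'\setminus\{0\}$, completing the proof.\bbox

The next lemma passes from smallness of a curve on $[0,T]$ to smallness at all frequencies, with almost no loss in the exponent. It is the reason that $T$ and $\mu$ do not enter the minimax constant.

\begin{lemma}\label{lem:extrap}
Let $\theta,\vartheta\in\Theta$, and let $E$ be even, entire and real on $\mathbb R$, with
\[
|E(z)|\le A(1+|z|)e^{\max(\ell_\theta,\ell_\vartheta)|\re z|}.
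\]
Then $G=EH_\theta H_\vartheta$ is admissible, and $\sup_\Sigma|G|\le C_{A,\delta}\|f[G]\|^{1-\delta}$ for every $\delta\in(0,1)$.
\end{lemma}

\pf Here constants may depend on $A$. By Lemma \ref{lem:growth}, $|G|\le Ce^{-c|z|}$ on $\Sigma'$. It therefore suffices to show that $\|f[G]\|\le e^{-L}$ implies $\sup_\Sigma|G|\le e^{-L+o(L)}$, uniformly as $L\to\infty$. We work in the variable $s$.

Suppose first that $\re s\ge L/T$. Splitting the Laplace integral of the bounded function $f[G]$ at $T$ gives $|G\,\mathcal L\mu|\le Ce^{-L}$. If $|s|\le L^3$, then $|\mathcal L\mu|\ge cL^{-3\kappa-3}$ by \eqref{eq:Lmu}. If $|s|>L^3$, then $|G|\le Ce^{-cL^{3/2}}$. In both cases $|G|\le e^{-L+o(L)}$.

Now let $0\le\re s_0<L/T$. Take the half disc of radius $L^{3/2}$ and center $L/T+i\im s_0$ that lies to the left of the line $\re s=L/T$. Its diameter has harmonic measure at least $1-(4/\pi)\arctan(L^{-1/2}/T)=1-o(1)$ at $s_0$. If $|\im s_0|\ge3L^{3/2}$, the half disc lies in $|\arg s|<3\pi/4$, where $G$ is holomorphic and bounded, and the two constants theorem gives the claim at $s_0$. Otherwise $|s|\le5L^{3/2}$ on the half disc, so $|E|$ and $|D_\theta D_\vartheta|$ are at most $e^{CL^{3/4}}$ there. Then $|E|\le e^{-L+o(L)}$ on the diameter, and hence also at $s_0$, by the same theorem. Since $|G|\le C|E|$ on $\re s\ge0$, the claim follows.\bbox

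Linearizing $H_\theta=1/D_\theta$ about $D_\vartheta$ leaves the remainder
\begin{equation}\label{eq:R}
R_{\theta,\vartheta}=H_\theta-H_\vartheta-(D_\vartheta-D_\theta)H_\vartheta^2=(H_\theta-H_\vartheta)(D_\vartheta-D_\theta)H_\vartheta.
\end{equation}
We show that it is of higher order whenever the TAC curves are close, even if the two diffusivity profiles are not.

\begin{lemma}\label{lem:lin}
There are $\rho_0,c_*\in(0,1)$ such that if $\theta,\vartheta\in\Theta$ and $\rho=\|f_\theta-f_\vartheta\|\le\rho_0$, then
\[
|\ell_\theta-\ell_\vartheta|\le\frac C{\log^2(1/\rho)}\quad\mbox{and}\quad|R_{\theta,\vartheta}(z)|\le C\rho^{1+c_*}e^{-c|z|}\mbox{ on }\Sigma.
\]
\end{lemma}

\pf Let $E=D_\vartheta-D_\theta$, so that $H_\theta-H_\vartheta=EH_\theta H_\vartheta$. We show that for large $L$, the inequality $\sup_\Sigma|H_\theta-H_\vartheta|\le e^{-L}$ implies
\begin{equation}\label{eq:linL}
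|\ell_\theta-\ell_\vartheta|\le C/L^2\quad\mbox{and}\quad|R_{\theta,\vartheta}|\le Ce^{-(1+c)L-c|z|}\mbox{ on }\Sigma.
\end{equation}
The lemma then follows from Lemma \ref{lem:extrap}, with $\delta$ so small that $(1-\delta)(1+c)>1$.

Put $\Phi(z)=E(z)e^{-\max(\ell_\theta,\ell_\vartheta)z}/(1+z)$ and $z_1=L/(8\sqrt K)$. By Lemma \ref{lem:growth}, $|\Phi|\le C$ on $\re z\ge0$, and
\[
|\Phi(z)|\le C(1+|z|)e^{\sqrt K|z|-L}\le e^{-L/2}\quad\mbox{for }z\in\Sigma,\ |z|\le2z_1.
\]
This last region contains the disc $|\xi|\le1/3$, where $\xi=(z-z_1)/(z+z_1)$ maps the right half plane onto the unit disc. On the rest of $\Sigma$ we have $\log(1/|\xi|)\ge(1-|\xi|^2)/2\ge z_1/(2|z|)$. The three circles theorem in the variable $\xi$ therefore gives
\begin{equation}\label{eq:Phi}
|\Phi(z)|\le C\exp\Big(-\frac{cL^2}{L+|z|}\Big)\quad\mbox{on }\Sigma.
\end{equation}

For real $z>0$, Lemma \ref{lem:growth} also gives $|\Phi(z)|\ge c_1-Ce^{-|\ell_\theta-\ell_\vartheta|z}$ for some $c_1>0$. At $z=c_2L^2$ with $c_2$ small, the right side of \eqref{eq:Phi} is below $c_1/2$. This proves the first claim in \eqref{eq:linL}.

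Next, on $\Sigma$ we have $|H_\theta-H_\vartheta|\le Ce^{-\max(L,c_3|z|)}$ for some $c_3>0$, and $|EH_\vartheta|\le C|\Phi|e^{C|z|/L^2}$. By \eqref{eq:R} and \eqref{eq:Phi}, $|R_{\theta,\vartheta}|$ is at most $Ce^{-(1+c)L}$ when $c_3|z|\le4L$, and at most $Ce^{-2L-c_3|z|/4}$ otherwise. Decreasing $c$ gives the second claim.\bbox

Since $c_*$ may be decreased, we assume from now on that $2c_*\le\delta_0$.

\subsection{Expansion in a transplanted Chebyshev basis}\label{sec:exp}

Let
\[
\Delta=\{x\in\mathbb C:|\re x|+|\im x|<2\}\quad\mbox{and}\quad\lambda=\pi/\sqrt2.
\]
The square $\Delta$ is the set of $x$ for which $\cosh(xw)e^{-2w}$ decays exponentially for $w\in\Sigma$, and $e^{-2w}$ models the factor $H_\vartheta^2$ in \eqref{eq:R}. Such squares are familiar from the reachable states of the heat equation (Dard\'e and Ervedoza, 2018). It is classical that approximation rates for holomorphic functions are governed by a conformal modulus (Widom, 1972). Here the modulus has a closed form.

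Write $\mathcal E_\varrho$ for the open ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$.

\begin{lemma}\label{lem:conf}
There is an odd conformal map $\varphi$ of $\Delta$ onto $\mathcal E_{e^{\lambda/2}}$ that is real on the real axis and has $\varphi(1)=1$.
\end{lemma}

\pf We compose two classical maps; see Nehari (1952, Chapters V and VI). Both are odd and real on the real axis. With $I(u)=\int_0^u(1-t^4)^{-1/2}dt$, the function $2I(u)/I(1)$ maps the unit disc onto $\Delta$. Let $k=\sqrt2-1$, so that $1-k^2=2k$ and $1+k^2=2\sqrt2k$. Fagnano's formula $2I(u)=I(2u\sqrt{1-u^4}/(1+u^4))$ gives $2I(\sqrt k)=I(1)$, so this map sends $\sqrt k$ to $1$.

Let $\mathsf K$ and $\mathsf K'$ be the complete elliptic integrals of modulus $k$. Schwarz's map
\[
y\mapsto\sqrt k\,{\rm sn}\big((2\mathsf K/\pi)\arcsin y;\,k\big)
\]
takes $\mathcal E_\varrho$, with $\log\varrho=\pi\mathsf K'/(4\mathsf K)$, onto the unit disc and sends $1$ to $\sqrt k$. Landen's transformation $k\mapsto2\sqrt k/(1+k)$ halves the ratio $\mathsf K'/\mathsf K$. For our $k$ it produces the complementary modulus $\sqrt{1-k^2}$, and so also inverts this ratio. Hence $\mathsf K'/\mathsf K=\sqrt2$ and $\log\varrho=\lambda/2$.\bbox

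The Chebyshev polynomials satisfy $|\mathsf T_j|\le\varrho^j$ on the closure of $\mathcal E_\varrho$. A function holomorphic and bounded by $M$ on $\mathcal E_\varrho$ has $j^{th}$ Chebyshev coefficient at most $2M\varrho^{-j}$ in modulus (Trefethen, 2013, Theorem 8.1). Let $P_n=\mathsf T_{2n}\circ\varphi$. Expanding the even function $\cosh(w\varphi^{-1}(\cdot))$ gives
\begin{equation}\label{eq:cheb}
\cosh(xw)=\sum_{n\ge0}\gamma_n(w)P_n(x)\quad\mbox{locally uniformly for }x\in\Delta,
\end{equation}
where the $\gamma_n$ are even, entire and real on $\mathbb R$. For $w\in\Sigma$ we have $|\re(xw)|\le(|\re x|+|\im x|)\re w$. Taking $\varrho=e^{(\lambda-\delta)/2}$, for which $\varphi^{-1}(\mathcal E_\varrho)$ is relatively compact in $\Delta$, we obtain
\begin{equation}\label{eq:gamma}
|\gamma_n(w)|\le2e^{-(\lambda-\delta)n}e^{(2-c_\delta)\re w}\quad\mbox{for }w\in\Sigma,\ \delta\in(0,1).
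\end{equation}

For real $g\in L^1[0,1]$ define
\[
F_g(w)=\int_0^1g(x)\,w\sinh(xw)\,dx,\quad\mbox{so that}\quad|F_g(w)|\le\|g\|_1|w|e^{|\re w|}.
\]

\begin{lemma}\label{lem:coef}
For every $\delta\in(0,1)$ there is $\tau_\delta>0$ for which the following hold.

(i) If $F$ is even and entire with $|F(w)|\le A(1+|w|)e^{(1+\tau_\delta)|\re w|}$, then $F=\sum_ne_n\gamma_n$ for some numbers $e_n$ with $|e_n|\le C_\delta Ae^{\delta n}$.

(ii) If $\|g\|_1\le1$ and $|F_g(w)|\le\varepsilon(1+|w|)^2e^{2\re w}$ on $\Sigma$, then $|\int_0^1gP_n'|\le C_\delta\varepsilon^{1-\delta}e^{\lambda n}$ for all $n$.
\end{lemma}

\pf We use P\'olya's representation (Boas, 1954, Chapter 5). If $F$ is entire and $|F(w)|\le A(1+|w|)e^{b|\re w|}$, then its Borel transform $B$ is holomorphic off $[-b,b]$, and
\[
F(w)=\frac1{2\pi i}\oint B(x)e^{xw}dx,\qquad B(x)=\int_0^{\infty e^{i\alpha}}e^{-xw}F(w)\,dw.
\]
The contour surrounds $[-b,b]$, and the second formula holds whenever $\re(xe^{i\alpha})>b|\cos\alpha|$. The best choice of $\alpha$ gives $|B|\le A(d^{-1}+d^{-2})$ at distance $d$ from $[-b,b]$.

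For even $F$ we may replace $e^{xw}$ by $\cosh(xw)$. If the contour lies in $\Delta$, then \eqref{eq:cheb} gives $F=\sum e_n\gamma_n$ with $e_n=(2\pi i)^{-1}\oint BP_n$. For (i), use the contour $\varphi^{-1}(\partial\mathcal E_{e^{\delta/2}})$, on which $|P_n|\le e^{\delta n}$, and let $\tau_\delta$ be half its distance from $[-1,1]$.

For (ii) we have $b=1$ and $B(x)=\frac12\int_0^1g(y)\{(x-y)^{-2}-(x+y)^{-2}\}dy$, so $e_n=\int_0^1gP_n'$. By evenness, a weighted geometric mean of the two bounds on $F_g$ gives
\[
|F_g(w)|\le\varepsilon^{1-\delta}(1+|w|)^2e^{(2-\delta)|\re w|}
\]
on the four rays $\arg w=\pm\pi/4,\pm3\pi/4$. Use the contour $|\re x|+|\im x|=2-\delta/2$. For each $x$ on it, one of the four rays has $\re(xw)=(2-\delta/2)|\re w|$, so $|B(x)|\le C_\delta\varepsilon^{1-\delta}$. As $|P_n|\le e^{\lambda n}$ on $\Delta$, the claim follows.\bbox

\subsection{Examples: Skins with prescribed transfer functions}

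The next lemma supplies the alternatives in our lower bounds. It is a local existence statement of the kind introduced in inverse spectral theory by Borg (1946), arranged here so that the depth of the skin and both components of $\bm q$ stay fixed.

\begin{lemma}\label{lem:real}
There is $r_1>0$ such that for every real $g$ with $\|g\|_1\le r_1$, some $\theta_g\in\Theta_0$ satisfies
\[
\bm q(\theta_g)=\bm q_0\quad\mbox{and}\quad D_{\theta_g}(z)=D_{\theta_0}(z)+F_g(\ell_0z)/q_{2,0}.
\]
\end{lemma}

\pf For real $\beta\in L^1[0,1]$ let $b(y)=\int_0^y\beta-\frac12\int_0^1\beta$, so that $b(0)=-b(1)$. Suppose $\int_0^1e^{2b}=1$. Then
\[
\zeta(y)=\int_0^ye^{2b},\qquad a(\zeta(y))=q_{1,0}e^{4b(y)},\qquad q_2=q_{2,0}
\]
define a skin with travel time $\ell_0$, which lies in $\Theta_0$ if $\|\beta\|_1$ is small.

Put $w=\ell_0z$, $U=q_{1,0}we^bu$ and $V=e^{-b}v$. In the variable $y$, system \eqref{eq:ode} becomes
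\[
(U+V)'=w(U+V)+\beta(U-V),\qquad(U-V)'=-w(U-V)+\beta(U+V).
\]
Solving by iteration gives
\begin{equation}\label{eq:dyson}
V(1)=\int_{[-1,1]}\{U(0)\sinh(xw)+V(0)\cosh(xw)\}\,d\nu(x).
\end{equation}
Here $\nu$ is the unit mass at $1$ plus $\sum_{n\ge1}\nu_n$, and $\nu_n$ is the image of the measure $(-1)^n\prod_{i=1}^n\beta(y_i)\,dy_i$ on $0<y_1<\cdots<y_n<1$ under
\[
x=y_1-(y_2-y_1)+\cdots+(-1)^n(1-y_n).
\]
This map is affine and nonconstant, so $\nu_n$ has a density. The density is the value at $(\beta,\ldots,\beta)$ of an $n$-linear map into $L^1[-1,1]$ of norm at most one. The sum $k_\beta$ of these densities is therefore a continuously differentiable function of $\beta$ near $0$. Its linear part is $k(x)=-\frac12\beta((1+x)/2)$. The total mass of $\nu$ is $\exp(-\int\beta)=e^{-2b(1)}$.

Now use $v(1)=e^{b(1)}V(1)$ and $\cosh(xw)=1+\int_0^{|x|}w\sinh(yw)dy$ in \eqref{eq:dyson}. The result is
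\[
v(1)=\cosh w+q_{1,0}w\sinh w+F_{g_\beta}(w),
\]
where
\[
g_\beta(x)=q_{1,0}\{k_\beta(x)-k_\beta(-x)\}-e^{2b(1)}\int_{-x}^xk_\beta.
\]
In view of \eqref{eq:hom}, it remains to find a small $\beta$ for which $(g_\beta,\int_0^1e^{2b}-1)=(g,0)$.

The left side defines a $C^1$ map from a neighborhood of $0$ in $L^1[0,1]$ to $L^1[0,1]\times\mathbb R$, and it vanishes at $0$. The functions $k^\pm(x)=k(x)\pm k(-x)$ on $[0,1]$ can be prescribed freely, and in terms of them the derivative at $0$ is
\[
\beta\mapsto\Big(q_{1,0}k^-(x)-\int_0^xk^+,\ \int_0^1xk^-(x)dx\Big).
\]
This linear map is onto. Indeed, taking $k^+$ equal to a constant $\alpha$ and $k^-=(g+\alpha x)/q_{1,0}$ makes the first component $g$, and the second takes every real value as $\alpha$ varies. By the theorem of Graves (1950), a $C^1$ map between Banach spaces with surjective derivative at a point takes each neighborhood of that point onto a neighborhood of its image. The lemma follows.\bbox

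\section{Application to the calibration experiment}\label{sec:cal}

We can now state our main result. Infima of risks are over all estimators based on \eqref{eq:data}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:mu} hold and let the errors be $\mathcal N(0,\sigma^2)$. Then for both $\Theta'=\Theta$ and $\Theta'=\Theta_0$,
\[
\lim_{m\to\infty}\frac m{\log m}\,\inf_{\widehat f}\sup_{\theta\in\Theta'}\E_\theta\|\widehat f-f_\theta\|^2=\frac{\sigma^2}{\sqrt2\,\pi}.
\]
The upper bound holds for every error distribution allowed in Section \ref{sec:data}. The lower bound holds even when it is known that $\bm q(\theta)=\bm q_0$.
\end{theorem}

In the setting of Allayioti et al.\ (2020), their Theorem 3.1 and the delta method show that $m$ times the squared error of the fitted TAC curve tends in distribution to $\sigma^2\chi_2^2$, whose mean is $2\sigma^2$. For an inhomogeneous skin, Theorem \ref{thm:main} replaces the parameter count $2$ by $\log m/(\sqrt2\,\pi)=\log m/(2\lambda)$. This count does not involve $\mu$, $T$, $K$, $\bm q_0$ or $r$.

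The first two lemmas below make the count precise. At scale $m^{-1/2}$, the set of TAC curves lies close to an affine space of about this dimension, and it nearly contains a large cube of about this dimension. For $\vartheta\in\Theta$ let
\[
\mathcal V_{\vartheta,N}={\rm span}\{f[\gamma_n(\ell_\vartheta\,\cdot)H_\vartheta^2]:0\le n<N\}.
\]
The functions in brackets are admissible, by \eqref{eq:gamma} and Lemma \ref{lem:growth}.

\begin{lemma}\label{lem:approx}
For all $\delta\in(0,1)$, $N\ge1$ and $\theta,\vartheta\in\Theta$,
\[
{\rm dist}(f_\theta-f_\vartheta,\mathcal V_{\vartheta,N})\le C_\delta\big(\|f_\theta-f_\vartheta\|^{1+c_*}+e^{-(\lambda-2\delta)N}\big).
\]
\end{lemma}

\pf The distance is at most $\rho=\|f_\theta-f_\vartheta\|$, so we may assume that $\rho$ is below any given constant depending on $\delta$. By Lemmas \ref{lem:growth} and \ref{lem:lin}, the function $F(w)=(D_\vartheta-D_\theta)(w/\ell_\vartheta)$ then satisfies the hypothesis of Lemma \ref{lem:coef}(i) with $A=C$. Since $F$ and the $\gamma_n$ are real on $\mathbb R$, the $e_n$ may be taken real. Hence
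\[
H_\theta(z)-H_\vartheta(z)=\sum_{n\ge0}e_n\gamma_n(\ell_\vartheta z)H_\vartheta(z)^2+R_{\theta,\vartheta}(z).
\]
By \eqref{eq:gamma}, the $n^{th}$ term is at most $C_\delta e^{-(\lambda-2\delta)n-c_\delta|z|}$ on $\Sigma$. Apply \eqref{eq:adm} to the sum over $n\ge N$ and, using Lemma \ref{lem:lin}, to $R_{\theta,\vartheta}$.\bbox

In the other direction, define
\[
G_g(z)=-F_g(\ell_0z)H_{\theta_0}(z)^2/q_{2,0}\quad\mbox{and}\quad\mathcal H_N={\rm span}\{P_1',\ldots,P_N'\}\subset L^1[0,1].
\]
The real space $\mathcal H_N$ has dimension $N$. The map $g\mapsto G_g$ is linear, and
\begin{equation}\label{eq:Gg}
|G_g(z)|\le C\|g\|_1e^{-c|z|}\quad\mbox{on }\Sigma.
\end{equation}

\begin{lemma}\label{lem:flat}
(i) For every $\lambda'>\lambda$, $N\ge1$ and $g\in\mathcal H_N$,
\[
\|g\|_1\le C_{\lambda'}e^{\lambda'N}\|f[G_g]\|.
\]
(ii) For all real $g$ with $\|g\|_1$ sufficiently small,
\[
\|f_{\theta_g}-f_{\theta_0}-f[G_g]\|_\infty\le C\|f[G_g]\|^{1+c_*/2}.
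\]
\end{lemma}

\pf For $\|g\|_1\le1$, Lemma \ref{lem:extrap} gives
\begin{equation}\label{eq:Ggsmall}
\sup_\Sigma|G_g|\le C_\delta\|f[G_g]\|^{1-\delta}.
\end{equation}

For (i), let $g=\sum_{n=1}^N\alpha_nP_n'$ with $\|g\|_1=1$. The even function $\sum\alpha_nP_n$ has oscillation at most one on $[-1,1]$. The same is then true of $\sum\alpha_n\mathsf T_{2n}$, and so $|\alpha_n|\le2$. By \eqref{eq:Ggsmall} and Lemma \ref{lem:growth}, we may apply Lemma \ref{lem:coef}(ii) with $\varepsilon=C_\delta\|f[G_g]\|^{1-\delta}$. Therefore
\[
1\le\int_0^1g^2=\sum_{n=1}^N\alpha_n\int_0^1gP_n'\le C_\delta Ne^{\lambda N}\|f[G_g]\|^{(1-\delta)^2}.
\]
Choosing $\delta$ with $\lambda/(1-\delta)^2<\lambda'$ gives (i).

For (ii), the skins $\theta_g$ and $\theta_0$ have equal travel times, so Lemma \ref{lem:growth} gives
\[
|H_{\theta_g}-H_{\theta_0}|=|G_gH_{\theta_g}/H_{\theta_0}|\le C|G_g|\quad\mbox{on }\Sigma.
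\]
A weighted geometric mean of \eqref{eq:Gg} and \eqref{eq:Ggsmall}, followed by \eqref{eq:adm}, yields $\|f_{\theta_g}-f_{\theta_0}\|\le C_\delta\|f[G_g]\|^{(1-\delta)^2}$. As $H_{\theta_g}-H_{\theta_0}-G_g=R_{\theta_g,\theta_0}$, the claim follows from Lemma \ref{lem:lin} and \eqref{eq:adm} when $\delta$ is small.\bbox

For the upper bound we split the sample. Fix an integer $J\ge2$, let $M=\lfloor m/J\rfloor$, and divide $[0,T]$ into equal intervals $I_1,\ldots,I_M$. Group the first $JM$ readings into consecutive blocks of length $J$. Define step functions $Y_1$ and $Y_2$ as follows: on $I_i$, the value of $Y_1$ is the first reading of block $i$, and the value of $Y_2$ is the mean of the other $J-1$ readings of that block.

The times in block $i$ are within $C_J/m$ of $I_i$, and the $f_\theta$ are uniformly Lipschitz by \eqref{eq:adm}. Hence
\begin{equation}\label{eq:split}
Y_k=f_\theta+b_k+Z_k,\qquad\|b_k\|_\infty\le C_J/m,\quad k=1,2,
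\end{equation}
where $b_1,b_2$ are deterministic and $Z_1,Z_2$ are independent with mean zero. If $\|h\|=1$, then $\sum_i(T^{-1}\int_{I_i}h)^2\le1/M$. It follows that
\begin{equation}\label{eq:noise}
\E\langle Z_2,h\rangle^2\le\frac{\sigma^2}{(J-1)M}\quad\mbox{and}\quad\E|\langle Z_1,h\rangle|^{2+2c_*}\le C_Jm^{-1-c_*},
\end{equation}
the second by the Marcinkiewicz--Zygmund and Minkowski inequalities.

\begin{lemma}\label{lem:pilot}
There is an estimator $\widetilde\theta$, depending only on $Y_1$ and taking finitely many values in $\Theta$, such that $\sup_{\theta\in\Theta}\E_\theta\|f_{\widetilde\theta}-f_\theta\|^{2+2c_*}\le C_J/m$.
\end{lemma}

\pf Let $\Pi$ be the orthogonal projection onto polynomials of degree less than $d=\lceil m^{c_*/(1+c_*)}\rceil$. Each derivative of $f_\theta$ is bounded uniformly over $\Theta$, so Jackson's theorem gives $\|\Pi f_\theta-f_\theta\|\le C/m$. Choose a finite subset of $\Theta$ whose TAC curves form a $1/m$-net of $\{f_\theta:\theta\in\Theta\}$, and let $\widetilde\theta$ be its first member minimizing $\|f_{\widetilde\theta}-\Pi Y_1\|$. Then
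\[
\|f_{\widetilde\theta}-f_\theta\|\le2\|\Pi Y_1-f_\theta\|+1/m\le2\|\Pi Z_1\|+C_J/m.
\]
Expanding $\|\Pi Z_1\|^2$ in an orthonormal basis, Minkowski's inequality and \eqref{eq:noise} give $\E\|\Pi Z_1\|^{2+2c_*}\le C_J(d/m)^{1+c_*}\le C_J/m$.\bbox

\noindent{\em Proof of Theorem \ref{thm:main}:} It suffices to prove the upper bound over $\Theta$ and the lower bound over $\Theta_0$.

For the upper bound, fix $\delta\in(0,1)$ and let $N=\lceil\log m/(2\lambda-4\delta)\rceil$. With $Q$ the orthogonal projection onto $\mathcal V_{\widetilde\theta,N}$, set
\[
\widehat f=f_{\widetilde\theta}+Q(Y_2-f_{\widetilde\theta}).
\]
By \eqref{eq:split} and orthogonality,
\[
\|\widehat f-f_\theta\|^2={\rm dist}(f_\theta-f_{\widetilde\theta},\mathcal V_{\widetilde\theta,N})^2+\|Q(b_2+Z_2)\|^2.
\]
The first term has mean at most $C_{J,\delta}/m$, by Lemmas \ref{lem:approx} and \ref{lem:pilot}. Since $Q$ is independent of $Z_2$ and has rank at most $N$, the second has mean at most $C_J/m^2+N\sigma^2/((J-1)M)$. So the upper limit in the theorem is at most
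\[
\frac J{J-1}\cdot\frac{\sigma^2}{2\lambda-4\delta}.
\]
Now let $J\to\infty$ and $\delta\to0$.

For the lower bound, fix $\lambda''>\lambda'>\lambda$ and $A>0$, on which constants may now depend. Let $N=\lfloor\log m/(2\lambda'')\rfloor$. By Lemma \ref{lem:flat}(i), the space $\{f[G_g]:g\in\mathcal H_N\}$ has dimension $N$; let $h_1,\ldots,h_N$ be an orthonormal basis of it. The same lemma, with \eqref{eq:Gg} and \eqref{eq:adm}, gives $\|h_i'\|_\infty\le Ce^{\lambda'N}\le C\sqrt m$. Comparing $h_i$ with its step function interpolant, we get
\begin{equation}\label{eq:info}
\frac1m\sum_{j=1}^mh_i(t_j)^2\le(1+Cm^{-1/2})^2.
\end{equation}

For $\xi\in[-A,A]^N$ define $g(\xi)\in\mathcal H_N$ by $f[G_{g(\xi)}]=\sigma m^{-1/2}\sum_i\xi_ih_i$. Then $\|g(\xi)\|_1\le Ce^{\lambda'N}\sqrt{N/m}\to0$. For large $m$, Lemma \ref{lem:real} therefore provides skins $\theta(\xi)=\theta_{g(\xi)}\in\Theta_0$, all with parameter $\bm q_0$. By Lemma \ref{lem:flat}(ii),
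\begin{equation}\label{eq:cube}
\Big\|f_{\theta(\xi)}-f_{\theta_0}-\frac\sigma{\sqrt m}\sum_i\xi_ih_i\Big\|_\infty\le Cm^{-1/2-c}\quad\mbox{uniformly in }\xi.
\end{equation}

Given any estimator $\widehat f$, let $\widehat\xi_i$ be the point of $[-A,A]$ nearest to $\sigma^{-1}\sqrt m\,\langle\widehat f-f_{\theta_0},h_i\rangle$. By \eqref{eq:cube} and Bessel's inequality, the Euclidean error satisfies
\begin{equation}\label{eq:reduce}
|\widehat\xi-\xi|\le\sigma^{-1}\sqrt m\,\|\widehat f-f_{\theta(\xi)}\|+Cm^{-c}.
\end{equation}
Consider also the linear model
\[
y_j=f_{\theta_0}(t_j)+\sigma m^{-1/2}\sum_i\xi_ih_i(t_j)+\epsilon_j.
\]
Two normal laws with covariance $\sigma^2I$ whose means are at Euclidean distance $d$ are within $d/(2\sigma)$ in total variation. By \eqref{eq:cube}, the law of the data in the linear model is thus within $Cm^{-c}$ of their law under $\theta(\xi)$. As $|\widehat\xi-\xi|^2\le4A^2N$, its expectations under the two laws differ by $o(1)$, uniformly in $\xi$ and $\widehat f$.

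In the linear model, give the $\xi_i$ independent priors with density $A^{-1}\cos^2(\pi x/(2A))$ on $[-A,A]$, whose Fisher information is $\pi^2/A^2$. The van Trees inequality (Gill and Levit, 1995) bounds a Bayes quadratic risk below by the reciprocal of the sum of the data and prior informations. We apply it to each $\xi_i$, conditionally on the other coordinates; the data information is the left side of \eqref{eq:info}. Summing over $i$, the maximum over $\xi$ of the expectation of $|\widehat\xi-\xi|^2$ is at least $N/(1+\pi^2/A^2+o(1))$. By \eqref{eq:reduce}, the lower limit in the theorem is at least
\[
\frac{\sigma^2}{2\lambda''(1+\pi^2/A^2)}.
\]
Letting $A\to\infty$ and $\lambda''\downarrow\lambda$ completes the proof.\bbox

\section{Inference on the parameter $\bm q$}\label{sec:q}

In Theorem 3.1 of Allayioti et al.\ (2020) the two components of $\bm q$ are estimated at the same rate. Without homogeneity they behave very differently.

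\begin{theorem}\label{thm:q}
Let Assumption \ref{ass:mu} hold and let the errors be $\mathcal N(0,\sigma^2)$. Then for both $\Theta'=\Theta$ and $\Theta'=\Theta_0$, and all large $m$,
\begin{gather*}
\frac c{(\log m)^4}\le\inf_{\widehat q_1}\sup_{\theta\in\Theta'}\E_\theta(\widehat q_1-q_1(\theta))^2\le\frac C{(\log m)^4},\\
\frac cm\le\inf_{\widehat q_2}\sup_{\theta\in\Theta'}\E_\theta(\widehat q_2-q_2)^2\le\frac Cm.
\end{gather*}
The upper bounds hold for every error distribution allowed in Section \ref{sec:data}.
\end{theorem}

The first lower bound comes from an example in which a nearly homogeneous skin imitates a homogeneous one of a different diffusivity.

\begin{theorem}\label{thm:example}
For all large $N$ there are $\theta_N,\vartheta_N\in\Theta_0$ such that $\bm q(\theta_N)=\bm q_0$, the skin $\vartheta_N$ is homogeneous with gain $q_{2,0}$, and
\[
q_1(\vartheta_N)-q_1(\theta_N)\ge c/N^2\quad\mbox{while}\quad\|\check H_{\theta_N}-\check H_{\vartheta_N}\|_\infty\le Ce^{-2N}.
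\]
\end{theorem}

Thus the stability estimate for the travel time in Lemma \ref{lem:lin} has the best possible order. Moreover, the example makes the convolution kernels themselves close. The lower bound for $q_1$ therefore holds for $m$ readings with normal errors taken at any times over any number of episodes, provided that the BrAC curves are bounded in $L^1$, as they are in Allayioti et al.\ (2020).\medskip

\noindent{\em Proof of Theorem \ref{thm:example}:} For $0\le\tau\le1/2$ let $\vartheta$ be the homogeneous skin with travel time $(1-\tau)\ell_0$ and gain $q_{2,0}$, and define the functional
\[
\Lambda_\tau P=P(1-\tau)+\frac{q_{1,0}}{1-\tau}P'(1-\tau).
\]
By \eqref{eq:hom}, $q_{2,0}D_\vartheta(z)$ is the value of $\Lambda_\tau$ at $x\mapsto\cosh(xw)$, where $w=\ell_0z$.

Let $P\in{\rm span}\{P_0,\ldots,P_N\}$, so that $P=p\circ\varphi$ for an even polynomial $p$ of degree at most $2N$. Markov's inequality gives $\|p''\|_\infty\le4N^2\|p'\|_\infty$ on $[-1,1]$. As $\varphi'$ is smooth and nonzero there, $\|P''\|_\infty\le CN^2\|P'\|_\infty$, and by parity these norms may be taken on $[0,1]$. Consequently
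\[
|(\Lambda_\tau-\Lambda_0)P|\le C\tau N^2\|P'\|_\infty.
\]
By Helly's lemma, a linear functional on a finite dimensional subspace of $L^\infty$ is represented by a function in $L^1$ of at most twice its norm. So there is $g$ with $\|g\|_1\le C\tau N^2$ such that
\[
\Lambda P:=\int_0^1gP'-(\Lambda_\tau-\Lambda_0)P
\]
vanishes for $P=P_0,\ldots,P_N$. Take $\tau=c/N^2$, with $c$ so small that $\|g\|_1\le r_1$, and set $\theta_N=\theta_g$ and $\vartheta_N=\vartheta$. For large $N$ we have $\vartheta_N\in\Theta_0$, and $q_1(\vartheta_N)-q_{1,0}\ge2\tau q_{1,0}$.

Applying $\Lambda$ to \eqref{eq:cheb} gives
\[
q_{2,0}(D_{\theta_N}-D_{\vartheta_N})(z)=\sum_{n>N}\gamma_n(w)\Lambda P_n,\quad\mbox{where}\quad|\Lambda P_n|\le Cn^2.
\]
By Lemma \ref{lem:growth}, $|H_{\theta_N}H_{\vartheta_N}|\le Ce^{-(2-\tau)\re w}$ on $\Sigma$. Use \eqref{eq:gamma} with $\delta=1/10$, noting that $\lambda-\delta>2$ and that $\tau<c_\delta/2$ for large $N$. We obtain $|H_{\theta_N}-H_{\vartheta_N}|\le Ce^{-2N-c|z|}$ on $\Sigma$, and \eqref{eq:adm} finishes the proof.\bbox

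To estimate the gain $q_2=H_\theta(0)$ we use a weighted average of the readings that is insensitive, to first order, to changes in the diffusivity. Its construction adapts the Gevrey series used for controlling the heat equation by Laroche, Martin and Rouchon (2000).

\begin{lemma}\label{lem:weight}
For each $\vartheta\in\Theta$ there is a function $W_\vartheta$ with $\|W_\vartheta\|\le C$ such that $\langle W_\vartheta,f[G]\rangle=G(0)$ whenever $G=EH_\vartheta^2$ is admissible and $E$ is entire of exponential type in $z$.
\end{lemma}

\pf Let $\alpha_j$ be proportional to $j^{-3/2}$ with $\sum_{j\ge1}\alpha_j=T_0$, and let $\chi$ be the infinite convolution of the uniform densities on $[0,\alpha_j]$. For $\re s\le1$, the function $X(s)=\int e^{st}\chi(t)dt$ satisfies
\[
|X(s)|\le e^{T_0}\prod_j\min\{1,2/(\alpha_j|s|)\}\le Ce^{-c|s|^{2/3}}.
\]
Fourier inversion then gives $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^{3/2}$.

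Working in the variable $s$, write $D_\vartheta^2/D_\vartheta(0)^2=\sum_jd_js^j$. Here $d_0=1$, and $|d_j|\le C^{j+1}/(2j)!$ by Lemma \ref{lem:growth} and Cauchy's estimates. Therefore $\psi=\sum_j(-1)^jd_j\chi^{(j)}$ is smooth and supported in $[0,T_0]$, and each of its derivatives is bounded uniformly in $\vartheta$. With $\phi(t)=\int_t^\infty\psi$ we have
\[
\Psi(s):=\int e^{st}\psi(t)dt=\frac{XD_\vartheta^2}{D_\vartheta(0)^2}\quad\mbox{and}\quad\int_0^\infty e^{st}\phi(t)dt=\frac{\Psi(s)-1}s.
\]
Representing $\check G$ by Laplace inversion on the line $\re s=1$ gives
\[
\int_0^T\phi\check G=\frac1{2\pi i}\int_{\re s=1}\frac{EX}{D_\vartheta(0)^2}\,\frac{ds}s-\frac1{2\pi i}\int_{\re s=1}G\,\frac{ds}s.
\]
Closing the second contour to the right gives zero. Since $\log|E|\le O(1+|s|^{1/2})$, the first may be closed to the left, and gives the residue $G(0)$.

By Fubini's theorem, it remains to find a bounded $W_\vartheta$, supported in $[0,T_0]$, such that
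\[
\int_t^{T_0}W_\vartheta(y)\mu(y-t)dy=T\phi(t)\quad\mbox{for }0\le t\le T_0.
\]
Both sides vanish at $T_0$ together with their first $\kappa$ derivatives. Differentiating $\kappa+1$ times gives the equivalent equation
\[
\mu^{(\kappa)}(0)W_\vartheta(t)+\int_t^{T_0}W_\vartheta(y)\mu^{(\kappa+1)}(y-t)dy=(-1)^{\kappa+1}T\phi^{(\kappa+1)}(t).
\]
This Volterra equation of the second kind has a continuous solution, bounded uniformly in $\vartheta$.\bbox

\noindent{\em Proof of Theorem \ref{thm:q}:} For the upper bounds take $J=2$ in \eqref{eq:split}, write $\rho=\|f_{\widetilde\theta}-f_\theta\|$, and set
\[
\widehat q_1=q_1(\widetilde\theta)\quad\mbox{and}\quad\widehat q_2=\langle W_{\widetilde\theta},Y_2\rangle.
\]
By Lemma \ref{lem:pilot}, the event $\rho>m^{-1/8}$ has probability at most $Cm^{-1/2}$. Off this event, Lemma \ref{lem:lin} gives $|\widehat q_1-q_1(\theta)|\le C/(\log m)^2$. As $1/K\le q_1\le K$ on $\Theta$, the first upper bound follows.

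Next, by \eqref{eq:R},
\[
H_\theta=(2D_{\widetilde\theta}-D_\theta)H_{\widetilde\theta}^2+R\quad\mbox{with }R=R_{\theta,\widetilde\theta}.
\]
If $\rho\le\rho_0$, both terms are admissible by Lemma \ref{lem:lin}. Lemma \ref{lem:weight} applies to the first, so
\[
|\langle W_{\widetilde\theta},f_\theta\rangle-q_2|=|\langle W_{\widetilde\theta},f[R]\rangle-R(0)|\le C\rho^{1+c_*}.
\]
The left side is always bounded, so it is at most $C\rho^{1+c_*}$ for $\rho>\rho_0$ as well. The second upper bound now follows from Lemma \ref{lem:pilot}, \eqref{eq:split}, \eqref{eq:noise} and the independence of $\widetilde\theta$ and $Z_2$.

For the lower bounds we use Le Cam's two point inequality: if two data laws are within $1/2$ in total variation and their parameters differ by $d$, then every estimator has mean squared error at least $d^2/16$ under one of them. By the bound on normal laws used above, the total variation condition holds whenever the TAC curves are uniformly within $\sigma m^{-1/2}$. For $q_1$, take the pair in Theorem \ref{thm:example} with $N=\lceil\log m\rceil$. For $q_2$, take $\theta_0$ and the skin obtained from it by increasing the gain by $cm^{-1/2}$, with $c$ small.\bbox

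\section{Inference on the BrAC curve}\label{sec:brac}

The losses found above do not carry over to the estimation of a BrAC curve in a fixed basis, because that problem can be solved without estimating the skin. We use the cross relation method from channel identification (Xu, Liu, Tong and Kailath, 1995).

Suppose a field episode of length $S\le T$ has BrAC curve $\mu_*=\sum_{i=1}^p\beta_i\phi_i$, where the known functions $\phi_i$ are bounded and linearly independent in $L^2[0,S]$. Its TAC curve $f_*=\check H_\theta*\mu_*$ is read at the times $jS/\eta$, $j=1,\ldots,\eta$, with uncorrelated mean zero errors of bounded variance. Let $Y$ and $Y_*$ be the step functions interpolating the calibration and field readings, and let $\widehat{\bm\beta}$ minimize
\[
\Big\|\sum_{i=1}^pb_i\,(Y*\phi_i)-Y_**\mu\Big\|_{L^2[0,S]}\quad\mbox{over }\bm b\in\mathbb R^p.
\]

\begin{proposition}
Under these conditions and Assumption \ref{ass:mu}, for each $\theta\in\Theta$ and $\bm\beta\in\mathbb R^p$ we have $\widehat{\bm\beta}-\bm\beta=O_p(m^{-1/2}+\eta^{-1/2})$ as $m,\eta\to\infty$.
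\end{proposition}

\pf Convolution is commutative, so $\sum_i\beta_i(f_\theta*\phi_i)=f_**\mu$. At each $t\le S$, the variable $((Y-f_\theta)*\phi_i)(t)$ has mean $O(1/m)$ and variance $O(1/m)$, uniformly in $t$. Hence $Y*\phi_i=f_\theta*\phi_i+O_p(m^{-1/2})$ in $L^2[0,S]$, and similarly $Y_**\mu=f_**\mu+O_p(\eta^{-1/2})$. The claim follows from the normal equations, provided that the $f_\theta*\phi_i$ are linearly independent on $[0,S]$.

By Titchmarsh's convolution theorem, a linear dependence would force $f_\theta$ to vanish on some interval $[0,S_1]$ with $S_1>0$. Then $\mathcal Lf_\theta(s)=O(e^{-S_1s})$ as $s\to+\infty$. But Lemma \ref{lem:growth} and \eqref{eq:Lmu} give $|\mathcal Lf_\theta(s)|\ge e^{-C\sqrt s}$ for large $s$, a contradiction.\bbox

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
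\item Abraham, K. and Nickl, R. (2019). On statistical Calder\'on problems. arXiv:1906.03486.
\item Allayioti, M., Bartroff, J., Goldstein, L., Liu, H., Luczak, S. and Rosen, G. (2020). $M$-estimation and deconvolution in a diffusion model with application to biosensor transdermal blood alcohol monitoring. arXiv:2002.05335.
\item Anderson, J. C. and Hlastala, M. P. (2006). The kinetics of transdermal ethanol exchange. {\em J. Appl. Physiol.} 100, 649--655.
\item Boas, R. P. (1954). {\em Entire Functions}. Academic Press.
\item Borg, G. (1946). Eine Umkehrung der Sturm--Liouvilleschen Eigenwertaufgabe. {\em Acta Math.} 78, 1--96.
\item Dard\'e, J. and Ervedoza, S. (2018). On the reachable set for the one-dimensional heat equation. {\em SIAM J. Control Optim.} 56, 1692--1715.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli} 1, 59--79.
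\item Golubev, Y. K., Levit, B. Y. and Tsybakov, A. B. (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. {\em Bernoulli} 2, 167--181.
\item Graves, L. M. (1950). Some mapping theorems. {\em Duke Math. J.} 17, 111--114.
\item Hoang, N. S. and Ramm, A. G. (2009). An inverse problem for a heat equation with piecewise-constant thermal conductivity. arXiv:0905.0214.
\item Ikehata, M. (2006). Travel time and heat equation. One space dimensional case II. arXiv:math/0611449.
\item Koch, H., R\"uland, A. and Salo, M. (2021). On instability mechanisms for inverse problems. {\em Ars Inveniendi Analytica}, Paper No.\ 7.
\item Kravaris, C. and Seinfeld, J. H. (1986). Identifiability of spatially-varying conductivity from point observation as an inverse Sturm--Liouville problem. {\em SIAM J. Control Optim.} 24, 522--542.
\item Laroche, B., Martin, P. and Rouchon, P. (2000). Motion planning for the heat equation. {\em Int. J. Robust Nonlinear Control} 10, 629--643.
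\item Magra, A., van der Vaart, A. and van Zanten, H. (2023). Semi-parametric Bernstein--von Mises in linear inverse problems. arXiv:2310.02883.
\item Mandache, N. (2001). Exponential instability in an inverse problem for the Schr\"odinger equation. {\em Inverse Problems} 17, 1435--1444.
\item Nehari, Z. (1952). {\em Conformal Mapping}. McGraw-Hill.
\item Sarieddine, L. and Jimenez, R. (2026). Singular value counts and metric entropy in Calder\'on's inverse conductivity problem. arXiv:2611.37652.
\item Trefethen, L. N. (2013). {\em Approximation Theory and Approximation Practice}. SIAM.
\item Widom, H. (1972). Rational approximation and $n$-dimensional diameter. {\em J. Approx. Theory} 5, 343--361.
\item Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. {\em IEEE Trans. Signal Process.} 43, 2982--2993.
\end{list}}

\end{document}
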